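\documentclass{amsart}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Duality for the $\ell^{p}$ area in higher codimension.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask when the $\ell^{p}$ norm of the maximal minors of a matrix has a
Legendre transform. For $4\times2$ matrices, this happens exactly when
$1.167\ldots\leq p\leq4$. For $N\times2$ matrices, with $N\geq4$ and
$p\geq3/2$, it happens exactly when $p\leq4$. As an application, we find all
the exponents $p\geq2$ for which the $\ell^{p}$ area of surfaces in $R^{N}$
satisfies the atomic condition.
\end{abstract}
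\maketitle

\section{Introduction}

Let $x$ be an $N\times K$ matrix, and let $\xi_{I}$ be its $K\times K$ minors.
We are interested in the $\ell^{p}$ \emph{area}:
\[
A_{p}(x)=\Big(\sum_{I}|\xi_{I}|^{p}\Big)^{1/p},\qquad1<p<\infty.
\]
For $K\geq2$ this function is not convex, so the formula of Legendre may well
give several values at the same point. Ekeland \cite[Example 5]{Ek} found that
for $3\times2$ matrices it does not: the Legendre transform of $A_{p}$ is
$A_{q}$, where $1/p+1/q=1$. His example has codimension $N-K=1$. What becomes
of this duality in higher codimension?

The answer depends on $p$. Let $p_{0}=1.167\ldots$ be the solution of:
\[
(2p-1)\,2^{p/2}=2.
\]
We prove the following.

\begin{enumerate}
\item For $N=4$ and $K=2$, the function $A_{p}$ has a Legendre transform if
and only if $p_{0}\leq p\leq4$.

\item For $N\geq4$, $K\in\{2,N-2\}$ and $p\geq3/2$, it has one if and only if
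$p\leq4$.

\item It has none if $2\leq K\leq N-2$ and $p\notin[p_{0},4]$. Given $p<4/3$,
it has none as soon as $K$ and $N-K$ are large enough.
\end{enumerate}

The main step is an inequality which says more. The derivative of $A_{p}$
associates with every $K$-plane $T$ a linear projection $P_{T}$ of $R^{N}$ onto
$T$, which is in general not orthogonal. We show that for $K=2$, every $N$,
and $2\leq p\leq4$:
\begin{equation}
\tr(P_{T}P_{S})<K\quad\text{whenever }T\neq S.\label{sac}
\end{equation}

Property (\ref{sac}) is the \emph{scalar atomic condition} of De Rosa and Tione
\cite{DRT}. It implies the \emph{atomic condition} of De Philippis, De Rosa and
Ghiraldin \cite{DDG}, which characterizes the integrands for which Allard's
rectifiability theorem holds. De Rosa and Tione proved one half of the atomic
condition for $A_{p}$ when $N=4$ and $K=2$ \cite[Theorem 6.1]{DRT}. The closest
work to ours is by De Rosa, Firester and Tsiamis \cite[Theorem 1.2 and Remark
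2]{DFT}. They prove a uniform version of (\ref{sac}) for
\[
2-\frac{7}{10\min\{K,N-K\}}\leq p\leq2,
\]
and they show that (\ref{sac}) fails for $p>4$ and $2\leq K\leq N-2$. So the
number $4$ first appears there, as an upper bound. We show that for surfaces
this bound is attained in every codimension, and that beyond it the atomic
condition itself fails. As far as we know, neither the atomic condition nor
the existence of a Legendre transform was known for any $p>2$ when
$2\leq K\leq N-2$, and no failure was known for $p<2$.

Our classification is not complete. For $K=2$ and $N\geq5$ we do not decide the
exponents $p_{0}\leq p<3/2$, and for $3\leq K\leq N-3$ we have negative results only.

We begin by relating the Legendre transform to the projections $P_{T}$. We then
treat pairs of vectors, by Fourier series when $p>2$ and by the second
variation when $p<2$. Three examples give the negative results, and the last
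section contains the application to the atomic condition.

\section{Transversality and the Legendre transform.}

This section is preparatory. Its ideas go back to Carath\'{e}odory \cite{Ca}
and to Busemann and Straus \cite{BS}; see also \cite{AT} and \cite{JKL}.

Let $\Omega$ be the set of real $N\times K$ matrices of rank $K$, with the
pairing $\langle x,y\rangle=\tr(y^{\top}x)$. We write $A$ for $A_{p}$. It is
$C^{1}$ on $\Omega$. It costs nothing to include its powers, so we fix $r>1$,
with conjugate exponent $r^{\prime}$, and we set:
\[
F(x)=\frac{K}{r}A(x)^{r/K},\qquad
\Gamma_{L}(y)=\{\langle x,y\rangle-F(x)\mid x\in\Omega,\ F^{\prime}(x)=y\}.
\]
Following \cite{Ek}, we say that $F$ \emph{has a Legendre transform} if
$F^{\prime}(\Omega)$ is a submanifold on which $\Gamma_{L}(y)=\{F^{L}(y)\}$ for
some $C^{1}$ function $F^{L}$.

Set $Y(x)=A^{\prime}(x)/A(x)$. Since $A(xU)=|\det U|\,A(x)$ for every
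invertible $K\times K$ matrix $U$, we have:
\[
Y(x)^{\top}x=I,\qquad Y(xU)=Y(x)U^{-\top}.
\]
So $P_{T}=xY(x)^{\top}$ depends only on the plane $T$ spanned by the columns of
$x$, and it is a projection onto $T$.

For $y\in\Omega$, consider the affine space $E_{y}=\{x\mid y^{\top}x=I\}$.
Distinct points of $E_{y}$ span distinct planes. A point $x\in E_{y}$ is
critical for the restriction of $A$ to $E_{y}$ if and only if the columns of
$Y(x)$ are combinations of those of $y$, that is, $Y(x)=y$. This restriction is
coercive, because $A$ is comparable to $A_{2}=(\det x^{\top}x)^{1/2}$. We set:
\[
A^{\ast}(y)=\max_{x\in\Omega}\frac{|\det y^{\top}x|}{A(x)}
=\Big(\min_{E_{y}}A\Big)^{-1}.
\]

\begin{definition}
The function $A$ is \emph{totally convex} if, on every $E_{y}$, all its
critical points are minimizers. It is \emph{strictly totally convex} if it has
only one critical point on every $E_{y}$.
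\end{definition}

Total convexity can also be written:
\begin{equation}
|\det Y(x)^{\top}x^{\prime}|\leq A(x^{\prime})/A(x)\quad\text{for all
}x,x^{\prime}\in\Omega,\label{tc}
\end{equation}
which means that the projections $P_{T}$ do not increase $A$. Strict total
convexity means that the map $T\mapsto\ker P_{T}$ is one-to-one.

\begin{proposition}
\label{pleg}If $A$ is not totally convex, $F$ has no Legendre transform. If $A$
is strictly totally convex, $F$ has a Legendre transform, defined on $\Omega$ by:
\[
F^{L}(y)=\frac{K}{r^{\prime}}A^{\ast}(y)^{r^{\prime}/K}.
\]
\end{proposition}

\begin{proof}
We have $F^{\prime}(x)=A(x)^{r/K}Y(x)$. So the solutions of $F^{\prime}(x)=y$
are the matrices $x=A(x_{0})^{-r^{\prime}/K}x_{0}$, where $Y(x_{0})=y$. Hence
$F^{\prime}(\Omega)=\Omega$ and:
\[
\Gamma_{L}(y)=\Big\{\frac{K}{r^{\prime}}A(x_{0})^{-r^{\prime}/K}\ \Big|\ x_{0}
\text{ is a critical point of }A\text{ on }E_{y}\Big\}.
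\]
This is a singleton for every $y$ if and only if $A$ is totally convex. In the
strict case, the maximum which defines $A^{\ast}(y)$ is attained at a single
point of the Grassmannian, so $A^{\ast}$ is $C^{1}$ by the envelope theorem.
\end{proof}

\begin{lemma}
\label{lred}(a) We have $P_{T^{\perp}}=I-P_{T}^{\top}$. So strict total
convexity, and property (\ref{sac}), carry over from $(N,K)$ to $(N,N-K)$.

(b) Total convexity carries over from $(N,K)$ to $(N_{1},K_{1})$ if
$K_{1}\leq K$ and $N_{1}-K_{1}\leq N-K$.
\end{lemma}

\begin{proof}
For an invertible $N\times N$ matrix $G$, set $\rho_{T}(G)=A(Gx)/A(x)$. The
derivative of $\rho_{T}$ at $I$ is $L\mapsto\tr(P_{T}L)$. The Hodge star
preserves the $\ell^{p}$ norm, so
$\rho_{T}(G)=|\det G|\,\rho_{T^{\perp}}(G^{-\top})$. Differentiating gives (a).

For (b), let $\hat{x}$ be the block matrix $\diag(x,I_{K-K_{1}})$, completed by
rows of zeros. Then $A(\hat{x})=A(x)$, so the upper left block of $Y(\hat{x})$
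is $Y(x)$. The matrix $Y(\hat{x})^{\top}\hat{x}^{\prime}$ has upper left block
$Y(x)^{\top}x^{\prime}$, and its last $K-K_{1}$ columns are those of the
identity. Now apply (\ref{tc}).
\end{proof}

\section{Pairs of vectors: the case $2\leq p\leq4$.}

In this section and the next, $K=2$. Let $f$ and $g$ be the columns of $x$. The
minors are the coordinates $\xi_{jl}=f_{j}g_{l}-f_{l}g_{j}$ of $\xi=f\wedge g$,
and we pair $2$-vectors by summing over $j<l$. Set:
\[
J(z)=|z|^{p-1}\operatorname{sign}z,\qquad Z=A(x)^{p},\qquad
\omega_{jl}=J(\xi_{jl})/Z.
\]
By the chain rule, the columns $y_{1},y_{2}$ of $Y(x)$ are given by:
\begin{equation}
\langle y_{1},u\rangle=\langle\omega,u\wedge g\rangle,\qquad
\langle y_{2},u\rangle=\langle\omega,f\wedge u\rangle\qquad(u\in R^{N}).
\label{grad}
\end{equation}

If $p=2$, the $P_{T}$ are orthogonal projections and (\ref{sac}) is clear. In
the rest of this section we assume that $2<p\leq4$.

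Write the rows of $x$ as complex numbers,
$v_{j}=f_{j}+ig_{j}=|v_{j}|e^{i\theta_{j}}$, so that
$\xi_{jl}=|v_{j}||v_{l}|\sin(\theta_{l}-\theta_{j})$. We call $x$ a \emph{Lewis
basis} if:
\[
\sum_{j}|v_{j}|^{p}=2,\qquad\sum_{j}|v_{j}|^{p}e^{2i\theta_{j}}=0.
\]
Equivalently, $f$ and $g$ are orthonormal for the positive semidefinite form:
\[
[u,w]=\sum_{j}|v_{j}|^{p-2}u_{j}w_{j},\qquad[u]^{2}=[u,u].
\]
Every plane has a Lewis basis \cite{Le}: if we maximize the area of a basis
under the first condition, the Lagrange multiplier rule gives the second. If
$x$ is a Lewis basis, so is $xU$ for every orthogonal $U$. With a Lewis basis
we associate a probability measure and its Fourier coefficients:
\[
\mu=\frac{1}{2}\sum_{j}|v_{j}|^{p}\delta_{\theta_{j}},\qquad
\mu_{n}=\int e^{2in\theta}d\mu,\qquad\mu_{0}=1,\quad\mu_{\pm1}=0.
\]

Consider the expansion:
\[
\phi(\theta)=2|\sin\theta|^{p}=\sum_{n=-\infty}^{\infty}c_{n}e^{2in\theta},
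\qquad c_{-n}=c_{n}.
\]
Since $\phi$ is $C^{2}$, the series of $\phi$ and $\phi^{\prime}$ converge
absolutely. The mean value $c_{0}$ decreases with $p$. It is $8/(3\pi)$ for
$p=3$ and $3/4$ for $p=4$. The signs of the other coefficients are classical,
and they explain the bound $p\leq4$.

\begin{lemma}
\label{lfour}We have $c_{n}\geq0$ for $n\geq2$, and
$\sum_{n\geq2}n^{2}c_{n}\leq-c_{1}=\frac{p}{p+2}c_{0}$.
\end{lemma}

\begin{proof}
The identity $\phi^{\prime}\sin\theta=p\,\phi\cos\theta$ gives
$(n+1+p/2)c_{n+1}=(n-p/2)c_{n}$, whence the value of $c_{1}$ and the signs.
Since $\phi(0)=0$, we have
$0\leq\phi(\theta)=-4\sum_{n\geq1}c_{n}\sin^{2}n\theta$. Divide by
$\theta^{2}$, let $\theta\rightarrow0$, and use Fatou's lemma.
\end{proof}

The only negative coefficients are $c_{\pm1}$, and a Lewis basis removes them.
In what follows, primes refer to a second basis $x^{\prime}=(f^{\prime},g^{\prime})$.

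\begin{lemma}
\label{lcs}For any two Lewis bases, we have $Z\geq c_{0}$ and:
\[
\|f^{\prime}\wedge g+f\wedge g^{\prime}\|_{p}\leq2\,(ZZ^{\prime})^{1/(2p)}.
\]
\end{lemma}

\begin{proof}
First:
\begin{equation}
Z=\iint\phi(\theta-\vartheta)\,d\mu(\theta)\,d\mu(\vartheta)
=c_{0}+2\sum_{n\geq2}c_{n}|\mu_{n}|^{2}\geq c_{0}.\label{Z}
\end{equation}
Set $\eta_{jl}=f_{j}^{\prime}g_{l}-g_{j}^{\prime}f_{l}
=|v_{j}^{\prime}||v_{l}|\sin(\theta_{l}-\theta_{j}^{\prime})$. The coordinates
of $f^{\prime}\wedge g+f\wedge g^{\prime}$ are $\eta_{jl}-\eta_{lj}$. By
convexity and the Cauchy--Schwarz inequality:
\[
\sum_{j<l}\Big|\frac{\eta_{jl}-\eta_{lj}}{2}\Big|^{p}
\leq\frac{1}{2}\sum_{j,l}|\eta_{jl}|^{p}
=\sum_{n\neq\pm1}c_{n}\mu_{n}\overline{\mu_{n}^{\prime}}
\leq\sqrt{ZZ^{\prime}}.\qedhere
\]
\end{proof}

Next we show that $P_{T}$ is not far from being orthogonal for
$[\cdot,\cdot]$. Set:
\[
\lambda=5/4\ \text{ if }2<p\leq3,\qquad\lambda=11/10\ \text{ if }3<p\leq4.
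\]

\begin{lemma}
\label{lnear}For a Lewis basis, there are vectors $e_{1},e_{2}$, orthogonal to
$f$ and $g$ for $[\cdot,\cdot]$, such that:
\[
\langle y_{1},u\rangle=[f+e_{1},u],\qquad\langle y_{2},u\rangle=[g+e_{2},u],
\qquad[e_{1}]^{2}+[e_{2}]^{2}\leq\lambda-1.
\]
\end{lemma}

\begin{proof}
By (\ref{grad}), the $j$-th coordinate of $y_{1}+iy_{2}$ is
$-i\sum_{l}\omega_{jl}v_{l}=|v_{j}|^{p-2}v_{j}\,\zeta(\theta_{j})/Z$, where:
\[
\zeta(\theta)=\int\Big(\phi-\frac{i}{p}\phi^{\prime}\Big)(\vartheta-\theta)\,
d\mu(\vartheta)=\sum_{n}\Big(1+\frac{2n}{p}\Big)c_{n}\mu_{n}e^{-2in\theta}.
\]
So we let $e_{1}+ie_{2}$ have coordinates $v_{j}(\zeta(\theta_{j})/Z-1)$.
Orthogonality follows from $Y(x)^{\top}x=I$.

For $n\geq2$ we have $|1+2n/p|+|1-2n/p|=4n/p$. By the Cauchy--Schwarz
inequality, Lemma \ref{lfour} and (\ref{Z}):
\[
|\zeta-c_{0}|^{2}\leq\frac{16}{p^{2}}\Big(\sum_{n\geq2}nc_{n}|\mu_{n}|\Big)^{2}
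\leq\alpha\,c_{0}(Z-c_{0}),\qquad\alpha=\frac{8}{p(p+2)}.
\]
Since $\phi^{\prime}$ is odd, $\int\zeta\,d\mu=Z$. Setting $\delta=1-c_{0}/Z$,
we get:
\begin{align*}
[e_{1}]^{2}+[e_{2}]^{2} &
=\frac{2}{Z^{2}}\Big(\int|\zeta-c_{0}|^{2}d\mu-(Z-c_{0})^{2}\Big)\\
& \leq2\alpha\delta(1-\delta)-2\delta^{2}\leq\frac{\alpha^{2}}{2(1+\alpha)}.
\end{align*}
This is at most $1/4$ because $\alpha\leq1$. If $p>3$, then $\alpha<8/15$ and
it is less than $1/10$.
\end{proof}

The last lemma is a standard form of the uniform convexity of $\ell^{q}$.

\begin{lemma}
\label{ltwo}Let $1<q\leq2$, let $a,b$ be real, and let
$m=\max\{|a|,|b|\}=\frac{1}{2}(|a+b|+|a-b|)$ be positive. Then:
\[
\tfrac{1}{2}\big(|a+b|^{q}+|a-b|^{q}\big)-|a|^{q}
\geq\tfrac{1}{2}q(q-1)\,m^{q-2}b^{2}.
\]
\end{lemma}

\begin{proof}
We may take $a,b\geq0$. If $b\leq a$, expand in powers of $b/a$: all the
coefficients $\binom{q}{2n}$ are non-negative. For $0\leq a\leq b$, the
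left-hand side is non-increasing in $a$, because
$(b+a)^{q-1}-(b-a)^{q-1}\leq(2a)^{q-1}\leq2a^{q-1}$, and we are back to the
case $a=b$.
\end{proof}

\begin{proposition}
\label{psac}Let $K=2$ and $2\leq p\leq4$. For every $N$, and any two distinct
planes $T$ and $S$, we have $\tr(P_{T}P_{S})<2$. In particular, $A$ is strictly
totally convex and $F$ has a Legendre transform.
\end{proposition}

\begin{proof}
If $\ker P_{T}=\ker P_{S}$, then $P_{T}P_{S}=P_{T}$ has trace $2$. So the
second assertion follows from the first. Assume that $T\neq S$ and
$\tr(P_{T}P_{S})\geq2$.

\emph{Step 1: choice of bases.} Give $2\times2$ matrices the scalar product
$(M,L)=\frac{1}{2}\tr(M^{\top}L)$, with norm $|M|$. Every $M$ is the orthogonal
sum of a multiple of a rotation, $M_{+}$, and of a symmetric traceless matrix,
$M_{-}$. Its operator norm is $|M_{+}|+|M_{-}|$.

Take Lewis bases $x$ of $T$ and $x^{\prime}$ of $S$, and set:
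\[
M=Y(x)^{\top}x^{\prime},\qquad\tilde{M}=x^{\top}Y(x^{\prime}),\qquad
\tau_{\pm}=(M_{\pm},\tilde{M}_{\pm}).
\]
Then $\tau_{+}+\tau_{-}=\frac{1}{2}\tr(P_{T}P_{S})\geq1$. If we replace
$x,x^{\prime}$ by $xU,x^{\prime}U^{\prime}$, with $U,U^{\prime}$ orthogonal,
then $M$ and $\tilde{M}$ become $U^{\top}MU^{\prime}$ and
$U^{\top}\tilde{M}U^{\prime}$. Rotations preserve $\tau_{+}$ and $\tau_{-}$,
and one reflection exchanges them. So we may assume that $\tau_{+}\geq1/2$, and
then that:
\[
\tfrac{1}{2}(\varrho M+\varrho^{-1}\tilde{M})=\diag(s+t,s-t),\qquad s\geq0,
\]
where $\varrho=(Z/Z^{\prime})^{1/(2p)}$. It follows that $\tau_{+}\leq s^{2}$
and $\tau_{-}\leq t^{2}$. Hence:
\begin{equation}
1-s^{2}\leq t^{2}.\label{st}
\end{equation}

The vectors $Z^{1/p}\omega$ and $(Z^{\prime})^{1/p}\omega^{\prime}$ have norm
$1$ in $\ell^{q}$, and they are distinct because $T\neq S$. Write them as $a+b$
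and $a-b$ respectively, and set:
\[
\gamma_{\pm}=\tfrac{1}{2}(ZZ^{\prime})^{-1/(2p)}
(f^{\prime}\wedge g\pm f\wedge g^{\prime}).
\]
By (\ref{grad}), the diagonal entries of $\varrho M$ are
$\langle a+b,\gamma_{+}\pm\gamma_{-}\rangle$, and those of
$\varrho^{-1}\tilde{M}$ are $\langle a-b,\gamma_{+}\mp\gamma_{-}\rangle$. So:
\[
s=\langle a,\gamma_{+}\rangle,\qquad t=\langle b,\gamma_{-}\rangle.
\]
Lemma \ref{lcs} says that $\|\gamma_{+}\|_{p}\leq1$. Therefore
$s\leq\|a\|_{q}<1$.

\emph{Step 2: we have $\tau_{+}\geq9/10$.} Let
$u=f^{\prime}\cos\vartheta+g^{\prime}\sin\vartheta$. Then
$\sum|u_{j}|^{p}\leq\sum|v_{j}^{\prime}|^{p-2}u_{j}^{2}=1$, so
$[u]^{2}\leq2^{1-2/p}$ by H\"{o}lder's inequality. By Lemma \ref{lnear}, the
square of the operator norm of $M$ is at most $\lambda\,2^{1-2/p}<8/5$. The
same holds for $\tilde{M}$. Since $0<1-\tau_{+}\leq\tau_{-}$, we get:
\[
\sqrt{\tau_{+}}+\sqrt{1-\tau_{+}}
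\leq\big(|M_{+}||\tilde{M}_{+}|\big)^{1/2}+\big(|M_{-}||\tilde{M}_{-}|\big)^{1/2}
\leq\sqrt{8/5}.
\]
So $\tau_{+}(1-\tau_{+})\leq9/100$. As $\tau_{+}\geq1/2$, the claim follows.

\emph{Step 3: an estimate for $\gamma_{-}$.} Write
$x^{\prime}=xL+(u_{1},u_{2})$, where $L$ is a $2\times2$ matrix and
$u_{1},u_{2}$ are orthogonal to $f,g$ for $[\cdot,\cdot]$. Set
$d=\frac{1}{2}([u_{1}]^{2}+[u_{2}]^{2})^{1/2}$. H\"{o}lder's inequality gives
$[f^{\prime}]^{2}+[g^{\prime}]^{2}\leq2$, that is:
\[
|L_{+}|^{2}+|L_{-}|^{2}+2d^{2}\leq1.
\]
By Lemma \ref{lnear}, the entries of $M-L$ are the $[e_{j},u_{l}]$, so that
$(M-L,U)\leq d\sqrt{\lambda-1}$ for every rotation $U$. Hence:
\[
|M_{+}|^{2}\leq\big(|L_{+}|+d\sqrt{\lambda-1}\big)^{2}
\leq\lambda\,(|L_{+}|^{2}+d^{2}).
\]
Now $f^{\prime}\wedge g-f\wedge g^{\prime}
=(L_{11}-L_{22})f\wedge g+u_{1}\wedge g-f\wedge u_{2}$, and the three terms are
orthogonal for the form induced by $[\cdot,\cdot]$ on $2$-vectors. So:
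\begin{align*}
\frac{1}{4}\sum_{j<l}|v_{j}v_{l}|^{p-2}
(f^{\prime}\wedge g-f\wedge g^{\prime})_{jl}^{2} & \leq|L_{-}|^{2}+d^{2}\\
& \leq1-|L_{+}|^{2}-d^{2}\leq1-|M_{+}|^{2}/\lambda.
\end{align*}
We have $|a_{jl}+b_{jl}|^{2-q}=Z^{2/p-1}|\xi_{jl}|^{p-2}$ and
$|\xi_{jl}|\leq|v_{j}v_{l}|$. Since $Z,Z^{\prime}\geq c_{0}$, this yields, with
the indices omitted:
\[
\sum|a+b|^{2-q}\gamma_{-}^{2}\leq c_{0}^{-1}\big(1-|M_{+}|^{2}/\lambda\big).
\]
Exchanging $T$ and $S$, we get the same inequality with $a-b$ and
$\tilde{M}_{+}$. Let $m=\frac{1}{2}(|a+b|+|a-b|)$, coordinate by coordinate.
The function $z^{2-q}$ is subadditive, and
$|M_{+}|^{2}+|\tilde{M}_{+}|^{2}\geq2\tau_{+}$. Therefore:
\begin{equation}
\sum m^{2-q}\gamma_{-}^{2}\leq2^{q-1}c_{0}^{-1}(1-\tau_{+}/\lambda).\label{gm}
\end{equation}

\emph{Step 4: conclusion.} Sum Lemma \ref{ltwo} over the coordinates where
$m>0$; at the others, $a=b=0$. Since
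$1-\|a\|_{q}^{q}\leq1-s^{q}\leq q(1-s)$, we find:
\[
\sum m^{q-2}b^{2}\leq2(p-1)(1-s).
\]
By the Cauchy--Schwarz inequality, $t^{2}$ is at most the product of this sum
and the sum in (\ref{gm}). Using (\ref{st}) and Step 2, and dividing by $1-s$:
\[
1+s\leq(p-1)\,2^{q}\,c_{0}^{-1}\Big(1-\frac{9}{10\lambda}\Big).
\]
Both $(p-1)2^{q}$ and $c_{0}^{-1}$ increase with $p$. So, according as $p\leq3$
or $p>3$, the right-hand side is at most:
\[
4\sqrt{2}\cdot\frac{3\pi}{8}\cdot\frac{7}{25}<1.87\qquad\text{or}\qquad
3\cdot2^{4/3}\cdot\frac{4}{3}\cdot\frac{2}{11}<1.84.
\]
But $1+s\geq1+\sqrt{9/10}>1.94$, and we have a contradiction.
\end{proof}

\section{Pairs of vectors: the case $p<2$.}

For $p<2$ the signs in Lemma \ref{lfour} are reversed, and we turn to the
second variation. We compute it for any $p>1$. Let $x=(f,g)$ be any point of
$\Omega$, and let $h=(u,w)$ satisfy $Y(x)^{\top}h=0$. The minors of $x+th$ are:
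\[
\xi+t\dot{\xi}+t^{2}\,u\wedge w,\qquad\dot{\xi}=u\wedge g+f\wedge w.
\]
For a $2$-vector $\eta$ and a set $Q=\{j<l<m<n\}$, the $Q$-coordinate of
$\frac{1}{2}\eta\wedge\eta$ is:
\[
\Pf_{Q}(\eta)=\eta_{jl}\eta_{mn}-\eta_{jm}\eta_{ln}+\eta_{jn}\eta_{lm}.
\]
Call $z_{1},z_{2},z_{3}$ the three terms of $\Pf_{Q}(\xi)$, with their signs.
The Pl\"{u}cker relation is $z_{1}+z_{2}+z_{3}=0$. Set:
\begin{gather*}
\Lambda_{Q}=J(z_{1})+J(z_{2})+J(z_{3})=Z^{2}\Pf_{Q}(\omega),\\
V=\sum_{\xi_{I}\neq0}|\xi_{I}|^{p-2}\dot{\xi}_{I}^{2},\qquad
B=\frac{2}{Z}\sum_{Q}\Lambda_{Q}\Pf_{Q}(\dot{\xi}).
\end{gather*}
Note that $\Lambda_{Q}=0$ if one of the $z_{k}$ vanishes.

By (\ref{grad}), the skew form $\omega$ takes the value $1$ on $(f,g)$, and it
makes $u,w$ orthogonal to $f,g$. As
$f\wedge g\wedge u\wedge w=-\frac{1}{2}\dot{\xi}\wedge\dot{\xi}$, it follows that:
\begin{equation}
\langle\omega,\dot{\xi}\rangle=0,\qquad\langle\omega,u\wedge w\rangle
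=\langle\tfrac{1}{2}\omega\wedge\omega,f\wedge g\wedge u\wedge w\rangle
=-\frac{B}{2Z}.\label{pf}
\end{equation}
In the sum which defines $A^{p}$, keep only the minors which do not vanish at
$x$. What remains is smooth near $x$, and Taylor's formula gives:
\begin{equation}
A(x+h)^{p}\geq Z+\frac{p}{2}\big((p-1)V-B\big)+O(\|h\|^{3}),\label{second}
\end{equation}
with equality if no minor of $x$ vanishes.

\begin{lemma}
\label{lB}Assume that $3/2\leq p<2$, or that $N\leq4$ and $p_{0}<p<2$. Then
$|B|<(p-1)V$ whenever $V>0$. If $N\leq4$ and $p=p_{0}$, this still holds when
$x$ does not span one of finitely many exceptional planes.
\end{lemma}

\begin{proof}
Only the sets $Q$ with $z_{1}z_{2}z_{3}\neq0$ contribute to $B$. For such a
set, the $z_{k}$ are $s,\bar{s},-1$, up to order and a common factor, with
$0<s<1$ and $\bar{s}=1-s$. By concavity and convexity:
\begin{gather*}
0<s^{p-1}+\bar{s}^{p-1}-1\leq2^{2-p}-1,\\
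s^{2-p}+\bar{s}^{2-p}\leq2^{p-1},\qquad s^{p}+\bar{s}^{p}\geq2^{1-p}.
\end{gather*}
Hence $\Lambda_{Q}^{2}\sum_{k}|z_{k}|^{2-p}\leq\kappa^{2}\sum_{k}|z_{k}|^{p}$,
where $\kappa=2^{(3-p)/2}-2^{(p-1)/2}$. Denote by $V_{I}$ the terms of $V$. By
the Cauchy--Schwarz inequality:
\[
|\Lambda_{Q}\Pf_{Q}(\dot{\xi})|\leq\kappa
\Big(\sum|\xi_{I}|^{p}|\xi_{I^{\prime}}|^{p}\Big)^{1/2}
\Big(\sum V_{I}V_{I^{\prime}}\Big)^{1/2},
\]
where both sums are over the three partitions $\{I,I^{\prime}\}$ of $Q$ into
pairs. As $Q$ varies, these sums add up to at most $Z^{2}/2$ and $V^{2}/2$. A
second use of the Cauchy--Schwarz inequality gives $|B|\leq\kappa V$. For
$p\geq3/2$, we have $\kappa\leq2^{3/4}-2^{1/4}<1/2\leq p-1$.

If $N\leq3$, then $B=0$. If $N=4$, there is only one $Q$, and:
\[
2|\Pf_{Q}(\dot{\xi})|\leq V\max_{k}|z_{k}|^{1-p/2},\qquad
Z\geq2\sum_{k}|z_{k}|^{p/2}.
\]
The second inequality is strict unless complementary minors have the same
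absolute value. So $|B|\leq(p-1)V$ provided the following function is
non-negative:
\[
\psi(s)=2(p-1)(1+s^{p/2}+\bar{s}^{p/2})-(s^{p-1}+\bar{s}^{p-1}-1).
\]
With $\sigma=s^{p/2-1}>1$ and $\bar{\sigma}=\bar{s}^{p/2-1}>1$, we have
$\psi^{\prime}=(p-1)(\sigma-\bar{\sigma})(p-\sigma-\bar{\sigma})$. So $\psi$
attains its minimum at $s=1/2$ only, and:
\[
\psi(1/2)=(1+2^{1-p/2})(2p-1-2^{1-p/2}).
\]
This is positive for $p>p_{0}$ and zero for $p=p_{0}$. In the latter case,
$|B|=(p-1)V>0$ forces $s=1/2$ and $|\xi_{I}|=|\xi_{I^{\prime}}|$ for all
complementary pairs, which leaves finitely many planes.
\end{proof}

To pass from local to global we use Courant's mountain pass theorem
\cite[Chapter II, Theorem 1.1]{St}: a coercive $C^{1}$ function on $R^{n}$ with
two distinct strict local minima has a critical point which is not a local minimum.

\begin{proposition}
\label{psmall}Let $K=2$. If $3/2\leq p<2$, or if $N=4$ and $p_{0}\leq p<2$,
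then $A$ is strictly totally convex and $F$ has a Legendre transform.
\end{proposition}

\begin{proof}
Fix $y\in\Omega$. By (\ref{grad}), a row of $Y(x)$ vanishes if the same row of
$x$ does. The converse holds too, because
$(P_{T})_{jj}=Z^{-1}\sum_{l}|\xi_{jl}|^{p}$. After deleting the zero rows of
$y$, we may thus assume that no critical point $x$ of $A$ on $E_{y}$ has a zero
row. Let us show that, for $p\neq p_{0}$, every such $x$ is a strict local minimum.

Suppose first that the rows of $x$ lie on two lines. Then all the $\Lambda_{Q}$
vanish. By (\ref{pf}), $\omega$ takes the value $1$ on the minors of every
point of $E_{y}$. H\"{o}lder's inequality, with its case of equality, shows
that $x$ is the only minimizer.

Otherwise, $x$ has three pairwise independent rows, say $x_{1},x_{2},x_{3}$. By
(\ref{second}) and Lemma \ref{lB}, it is enough to check that $V=0$ implies
$h=0$. Now $V=0$ means that:
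\[
\dot{\xi}_{jl}=\det(h_{j},x_{l})+\det(x_{j},h_{l})=0
\]
whenever the rows $x_{j}$ and $x_{l}$ are independent. Define a $2\times2$
matrix $H$ by $x_{1}H=h_{1}$ and $x_{2}H=h_{2}$. Since $\dot{\xi}_{12}=0$, it
has trace zero, so $h-xH$ satisfies the same equations as $h$. Its first two
rows vanish, and so does the third. Every row of $x$ is independent of at least
two of $x_{1},x_{2},x_{3}$, so the other rows vanish as well. Thus $h=xH$ and
$H=Y(x)^{\top}h=0$.

By the mountain pass theorem, there is only one critical point on $E_{y}$.

There remains the case $N=4$, $p=p_{0}$. Inequality (\ref{tc}) passes to the
limit as $p$ decreases to $p_{0}$, so all critical points on $E_{y}$ are
minimizers. If they are finite in number, they are all strict local minima. If
not, all but finitely many are, by the preceding argument. Either way, the
mountain pass theorem shows that there cannot be two.
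\end{proof}

\section{Areas without a Legendre transform.}

Take $N=4$ and $K=2$. Given non-zero numbers with $z_{1}+z_{2}+z_{3}=0$, there
is a matrix $x$ for which they are the three terms of the Pl\"{u}cker relation,
and for which both minors in $z_{k}$ have absolute value $|z_{k}|^{1/2}$. Set:
\[
h_{0}=\tfrac{1}{2}\diag(1,1,-1,-1)\,x,\qquad h=h_{0}-xY(x)^{\top}h_{0}.
\]
In the direction $h_{0}$ we have $\dot{\xi}_{12}=\xi_{12}$ and
$\dot{\xi}_{34}=-\xi_{34}$, and the other $\dot{\xi}_{jl}$ vanish. Since
$\tr(Y(x)^{\top}h_{0})=\langle\omega,\dot{\xi}\rangle=0$, the direction $h$ has
the same $\dot{\xi}$. It satisfies $Y(x)^{\top}h=0$, and:
\begin{equation}
(p-1)V-B=2(p-1)|z_{1}|^{p/2}+z_{1}\,
\frac{J(z_{1})+J(z_{2})+J(z_{3})}{|z_{1}|^{p/2}+|z_{2}|^{p/2}+|z_{3}|^{p/2}}.
\label{test}
\end{equation}
Here (\ref{second}) is an equality. So, if (\ref{test}) is negative, $x$ is a
critical point on $E_{Y(x)}$ which is not a minimizer, and $A$ is not totally convex.

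\subsection{Example 1}

Take $p>4$ and $z=(s,1-s,-1)$, with $s>0$ small. Then (\ref{test}) is equal to:
\[
2(p-1)s^{p/2}-\tfrac{1}{2}(p-1)s^{2}+o(s^{2}),
\]
which is negative.

\subsection{Example 2}

Take $z=(-2,1,1)$. Then (\ref{test}) is equal to:
\[
2(p-1)2^{p/2}-\frac{4-2^{p}}{2+2^{p/2}}=(2p-1)2^{p/2}-2,
\]
which is negative for $p<p_{0}$.

The same matrix shows that, for $p_{0}\leq p\leq4$ and $p\neq2$, the Legendre
transform of $A_{p}$ is not $A_{q}$. Indeed, $A^{\ast}\leq A_{q}$ by the
Cauchy--Binet formula and H\"{o}lder's inequality. Equality at $Y(x)$ would
make $\omega$ proportional to the minors of $Y(x)$. It would then satisfy the
Pl\"{u}cker relation, whereas $\Lambda_{Q}=2-2^{p-1}\neq0$.

\subsection{Example 3}

Take $p<4/3$, so that $\beta=2p/(4-p)<1$. Let $N=2K$, with $K$ large. For an
orthogonal $K\times K$ matrix $U$ and $|t|<1$, set:
\[
x_{t}=x_{0}+th,\qquad x_{0}=\begin{pmatrix}I\\ U\end{pmatrix},\qquad
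h=\begin{pmatrix}I\\ -U\end{pmatrix}.
\]
Up to sign, the maximal minors of $x_{t}$ are the $m\times m$ minors of $U$,
multiplied by $(1+t)^{K-m}(1-t)^{m}$, for $0\leq m\leq K$. There are
$\binom{K}{m}^{2}$ minors of order $m$ in $U$, and their squares add up to
$\binom{K}{m}$. By H\"{o}lder's inequality, their $p$-th powers add up to at
most $\binom{K}{m}^{p/\beta}$. Since $p/\beta>1$:
\begin{equation}
A(x_{t})\leq\big((1+t)^{\beta}+(1-t)^{\beta}\big)^{K/\beta}.\label{up}
\end{equation}

We choose $U$ so that this is almost an equality at $t=0$. If $U$ is drawn from
the Haar measure, a minor of order $m$ has fourth moment:
\[
\prod_{j=1}^{m}\frac{j(j+2)}{(K-m+j)(K-m+j+2)}\leq(K+2)^{2}\binom{K}{m}^{-2}.
\]
To see this, apply the Gram--Schmidt process to a Gaussian $K\times m$ matrix
$X$. The resulting frame is Haar distributed and independent of
$\det X^{\top}X$. The latter is a product of independent variables
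$\chi_{K-m+j}^{2}$, the square of a maximal minor of $X$ is a product of
independent variables $\chi_{j}^{2}$, and $\chi_{n}^{2}$ has second moment $n(n+2)$.

So there is some $U$ for which the minors of $x_{0}$ satisfy
$\sum\xi_{I}^{4}\leq(K+2)^{3}$. By H\"{o}lder's inequality,
$2^{K}=\sum\xi_{I}^{2}\leq A(x_{0})^{\beta}(\sum\xi_{I}^{4})^{(2-p)/(4-p)}$. Hence:
\begin{equation}
A(x_{0})\geq2^{K/\beta}e^{-o(K)}.\label{low}
\end{equation}

Suppose that $A$ is totally convex for arbitrarily large $K$. We can write
$Y(x_{0})=\frac{1}{2}(x_{0}+hC)$ for some $K\times K$ matrix $C$. The matrix
$x^{\prime}=x_{0}+hC$ has fewer than $4^{K}$ maximal minors, so:
\[
A(x^{\prime})\leq4^{K(1/p-1/2)}A_{2}(x^{\prime})
=2^{K/\beta}\det(I+C^{\top}C)^{1/2}.
\]
As $Y(x_{0})^{\top}x^{\prime}=I+C^{\top}C$, we deduce from (\ref{tc}) and
(\ref{low}) that $\ln\det(I+C^{\top}C)=o(K)$. Let $\nu_{j}$ be the complex
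eigenvalues of $C$. Weyl's inequality \cite{We},
$\prod(1+|\nu_{j}|^{2})\leq\det(I+C^{\top}C)$, gives:
\begin{equation}
\sum_{j}\ln(1+|\nu_{j}|^{2})=o(K).\label{weyl}
\end{equation}

Now apply (\ref{tc}) with $x=x_{0}$ and $x^{\prime}=x_{\pm t}$, and use
(\ref{up}) and (\ref{low}):
\[
\sum_{j}\ln|1-t^{2}\nu_{j}^{2}|
\leq\frac{2K}{\beta}\ln\frac{(1+t)^{\beta}+(1-t)^{\beta}}{2}+o(K),
\]
uniformly in $t$. Integrate over $0<t<1$. Since $\beta<1$, the right-hand side
becomes $-cK+o(K)$, with $c>0$. On the other hand, there is an absolute
constant $c^{\prime}$ such that:
\[
\int_{0}^{1}\ln|1-t^{2}\nu^{2}|\,dt\geq-c^{\prime}\ln(1+|\nu|^{2}).
\]
This is clear for $|\nu|\leq1/2$. For $|\nu|>1/2$, the integral is at least
$\int_{0}^{1}\ln\big|1-t|\nu|\big|\,dt\geq-2/|\nu|>-4$. By (\ref{weyl}), the
left-hand side is then at least $-o(K)$, a contradiction.

Lemma \ref{lred} (b) extends the three examples to larger matrices, and
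Proposition \ref{pleg} gives:

\begin{proposition}
\label{pneg}In each of the following cases, $A$ is not totally convex and $F$
has no Legendre transform:

(a) $2\leq K\leq N-2$, and $p>4$ or $p<p_{0}$;

(b) $p<4/3$, and $\min\{K,N-K\}$ exceeds a number which depends only on $p$.
\end{proposition}

Together with Propositions \ref{psac} and \ref{psmall} and Lemma \ref{lred}
(a), this proves the three statements of the introduction.

\section{Anisotropic minimal surfaces.}

Define an integrand on the Grassmannian by $\Psi(T)=A(x)$, where $x$ is an
orthonormal basis of $T$. The $\ell^{p}$ area of a $K$-dimensional varifold $W$
in $R^{N}$ is $\int\Psi(T)\,dW$, and its first variation along a vector field
$X$ is:
\[
\delta W(X)=\int\Psi(T)\tr(P_{T}\,DX)\,dW.
\]
The \emph{atomic condition} requires that, for every probability measure $\nu$
on the Grassmannian, the matrix $\int P_{T}\,d\nu(T)$ have rank at least $K$,
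with equality only if $\nu$ is a Dirac mass. By \cite[Theorem 1.2]{DDG}, it is
equivalent to the following \emph{rectifiability theorem}: whenever $\delta W$
is a Radon measure, the restriction of $W$ to the points of positive lower
$K$-density is rectifiable.

\begin{proposition}
Let $N\geq4$, $K\in\{2,N-2\}$ and $p\geq2$. The following are equivalent:

(a) $p\leq4$;

(b) the scalar atomic condition (\ref{sac}) holds;

(c) the atomic condition holds;

(d) the rectifiability theorem holds for the $\ell^{p}$ area;

(e) $F$ has a Legendre transform;

(f) $A$ is totally convex.
\end{proposition}

\begin{proof}
Proposition \ref{psac} and Lemma \ref{lred} (a) show that (a) implies (b). That
(b) implies (c) is \cite[Proposition 3.5]{DRT}: if $\int P_{T}\,d\nu$ has its
range in a $K$-plane $S$, then $\int(K-\tr P_{S}P_{T})\,d\nu(T)=0$, so $\nu$ is
the Dirac mass at $S$. We have just recalled that (c) and (d) are equivalent.

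If $T\neq S$ and $\ker P_{T}=\ker P_{S}$, then $P_{T}+P_{S}$ has rank at most
$K$. So the atomic condition implies strict total convexity (compare
\cite[4.6 and 4.7]{JKL}). By Proposition \ref{pleg}, (c) implies (e) and (e)
implies (f). Finally, (f) implies (a) by Proposition \ref{pneg}.
\end{proof}

The implication from (c) to (f) holds for all $p$, $N$ and $K$. So the
rectifiability theorem fails in every case of Proposition \ref{pneg}, although
the $\ell^{p}$ area is a strictly convex norm of the minors. In particular, no
exponent outside $[4/3,4]$ can satisfy the atomic condition in all dimensions
and codimensions. We do not know whether every exponent in this interval does.

\begin{thebibliography}{99}
\bibitem{AT}J. C. \'{A}lvarez Paiva and A. C. Thompson, \emph{Volumes on normed
and Finsler spaces}, in: A sampler of Riemann--Finsler geometry, MSRI
Publications 50, Cambridge University Press, 2004, 1--48.

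\bibitem{BS}H. Busemann and E. G. Straus, \emph{Area and normality}, Pacific J.
Math. 10 (1960), 35--72.

\bibitem{Ca}C. Carath\'{e}odory, \emph{\"{U}ber die Variationsrechnung bei
mehrfachen Integralen}, Acta Sci. Math. (Szeged) 4 (1929), 193--216.

\bibitem{DDG}G. De Philippis, A. De Rosa and F. Ghiraldin, \emph{Rectifiability
of varifolds with locally bounded first variation with respect to anisotropic
surface energies}, Comm. Pure Appl. Math. 71 (2018), 1123--1148.

\bibitem{DFT}A. De Rosa, B. Firester and R. Tsiamis, \emph{Regularity of
varifolds with bounded anisotropic first variation}, arXiv:2609.20459, version
of December 2026.

\bibitem{DRT}A. De Rosa and R. Tione, \emph{Regularity for graphs with bounded
anisotropic mean curvature}, Invent. Math. 230 (2022), 463--507.

\bibitem{Ek}I. Ekeland, \emph{A duality theory for some non-convex functions of
matrices}, arXiv:math/0307333.

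\bibitem{JKL}J. Jakimiuk, S. Kolasi\'{n}ski and M. Le\'{s}niak, \emph{Geometry
of the atomic condition}, arXiv:2607.22782, version of December 2026.

\bibitem{Le}D. R. Lewis, \emph{Finite dimensional subspaces of $L_{p}$}, Studia
Math. 63 (1978), 207--212.

\bibitem{St}M. Struwe, \emph{Variational methods}, fourth edition, Springer, 2008.

\bibitem{We}H. Weyl, \emph{Inequalities between the two kinds of eigenvalues of
a linear transformation}, Proc. Nat. Acad. Sci. USA 35 (1949), 408--411.
\end{thebibliography}

\end{document}
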